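# Decrement Operators in Boolean Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decrement operators of Sauerwald and Beierle give up a belief in several steps. Their representation theorem is confined to propositional logic over a finite signature. We prove a representation theorem for every logic with classical Boolean connectives, compact or not, for epistemic states with consistent beliefs. One postulate turns out to be redundant, and one semantic condition has to be read relative to the worlds that are minimal for some formula. A change is unavoidable: in a compact logic whose formulas distinguish all worlds, the original statement holds exactly if at most one world is not isolated. We also show that, over a finite signature with at least two atoms, the original postulates force every state to believe only tautologies. Weakening one postulate removes this defect. The resulting guarded decrement operators are covered by our theorem, exist for every consistent belief set, and obey a tight bound on the number of steps.

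## 1 Introduction

An agent who learns must also be able to give up beliefs. AGM theory [1] describes how to do this in a single step, and such steps can be represented by plausibility orderings of worlds [5,6]. Darwiche and Pearl [2] carried this approach over to sequences of revisions. Konieczny and Pino Pérez characterised iterated contraction in the same style [8]. They also introduced improvement operators [7], which may accept an input only after it has been repeated.

Sauerwald and Beierle [13] defined the corresponding gradual form of contraction. Their main theorem states that these *decrement operators* are the operators represented by *decreasing assignments* of total preorders. Its proof treats every world as a formula, so the signature must be finite. The later characterisation of iterated contraction by Sauerwald, Kern-Isberner and Beierle [14] has the same restriction.

More is known about single changes. Peppas and Williams [10] represent revision by preorders on models. Ribeiro, Nayak and Wassermann [12] characterise contraction in Boolean logics without compactness. Falakh, Rudolph and Sauerwald [3] characterise revision in all Tarskian logics. These representation results do not relate the orderings before and after a change. Sauerwald and Thimm [15] list (iterated) change in more expressive logics as an open problem.

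Gradual change poses a difficulty of its own, because it refers to *adjacent* layers of an ordering. In an infinite logic, a world may be minimal for no formula. The operator then does not determine the position of that world, and hence does not determine which layers are adjacent.

Assuming consistent belief sets throughout, we contribute the following:

- A representation theorem for decrement operators in all Boolean logics, with one postulate fewer (Theorem 1). For finite signatures it yields the theorem of [13].
- A guarded version of one postulate, covered by the same theorem. Guarded operators exist for all consistent belief sets and satisfy a tight bound on the number of steps (Theorem 2).
- A description of the belief sets that the original postulates allow in propositional logic with at least two atoms (Theorem 3). For a finite signature, only the set of tautologies is allowed.
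- The exact range of validity of the unmodified theorem of [13] among compact logics whose formulas distinguish all worlds (Theorem 4).

Section 2 fixes the framework. Section 3 treats weak decrement operators, and Section 4 contains the main theorem. Section 5 constructs operators, Section 6 examines the original semantics, and Section 7 concludes. All proofs are in Appendix A.

## 2 Background

A *Boolean logic* consists of a set $\mathcal L$ of formulas, a non-empty set $\Omega$ of worlds and a satisfaction relation. We require that $\mathcal L$ contains $\top$ and is closed under $\neg,\wedge,\vee$, all interpreted classically. Examples are propositional logic over any signature, first- and second-order logic over a set of structures, and linear temporal logic over traces.

We write $⟦\alpha⟧$ and $⟦\Gamma⟧$ for the models of a formula and of a set of formulas. Entailment and $Cn$ are defined through models. The notation $\Gamma=_\alpha\Delta$ means $⟦\Gamma⟧\cap⟦\alpha⟧=⟦\Delta⟧\cap⟦\alpha⟧$.

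Sets of the form $⟦\alpha⟧$ are *definable*, and sets of the form $⟦\Gamma⟧$ are *closed*. Intersections and finite unions of closed sets are closed. The logic is *compact* if every finitely satisfiable set of formulas is satisfiable. Equivalently, every cover of a closed set by definable sets has a finite subcover. The logic is *separated* if any two distinct worlds disagree on some formula. A world $w$ is *isolated* if $\{w\}$ is definable. We assume compactness and separation only where stated.

For a total preorder $\le$ on $\Omega$, let
$$\min(X,\le)=\{u\in X\mid u\le v\text{ for all }v\in X\}.$$
The equivalence classes of $\le$ are its *layers*. We write $v\ll u$ if $v<u$ and no world lies strictly between them.

### 2.1 Epistemic States and Belief Changes

An *epistemic space* [16] is a non-empty set $\mathcal E$ of states, where each state $\Psi$ has a consistent, deductively closed belief set $\mathrm{Bel}(\Psi)$. Consistency is also used in the proofs of [13]. We put $⟦\Psi⟧=⟦\mathrm{Bel}(\Psi)⟧$. A *belief change operator* is a map $\circ:\mathcal E\times\mathcal L\to\mathcal E$, and $\Psi\circ^n\alpha$ is the result of $n$ successive changes by $\alpha$.

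A *strong faithful assignment* [7] gives each state a total preorder $\le_\Psi$ with $\min(\Omega,\le_\Psi)=⟦\Psi⟧$. In addition, the preorder of $\Psi\circ\alpha_1\circ\dots\circ\alpha_n$ must not change when the $\alpha_i$ are replaced by equivalent formulas.

### 2.2 Decrement Operators

The postulates and conditions of this subsection are from [13]. An operator is *hesitant* if for all $\Psi$ and $\alpha\not\equiv\top$ some $n\ge0$ satisfies $\alpha\notin\mathrm{Bel}(\Psi\circ^n\alpha)$. Let $n(\Psi,\alpha)$ be the least such $n$, with $n(\Psi,\alpha)=0$ for tautologies. Put $\Psi\bullet\alpha=\Psi\circ^{n(\Psi,\alpha)}\alpha$.

Define $\gamma\preceq_\Psi\beta$ by $\mathrm{Bel}(\Psi\bullet(\gamma\wedge\beta))\subseteq\mathrm{Bel}(\Psi\bullet\gamma)$, and let $\prec_\Psi$ be its strict part. Write $\gamma\prec\!\!\prec_\Psi\beta$ if $\gamma\prec_\Psi\beta$ and no $\delta$ satisfies $\gamma\prec_\Psi\delta\prec_\Psi\beta$. The postulates are:

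- **(D1)** $\mathrm{Bel}(\Psi\bullet\alpha)\subseteq\mathrm{Bel}(\Psi)$.
- **(D2)** If $\alpha\notin\mathrm{Bel}(\Psi)$, then $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\bullet\alpha)$.
- **(D3)** $\circ$ is hesitant.
- **(D4)** $\mathrm{Bel}(\Psi)\subseteq Cn(\mathrm{Bel}(\Psi\bullet\alpha)\cup\{\alpha\})$.
- **(D5)** $\mathrm{Bel}(\Psi\circ\alpha_1\circ\dots\circ\alpha_n)$ does not change when the $\alpha_i$ are replaced by equivalent formulas.
- **(D6)** $\mathrm{Bel}(\Psi\bullet\alpha)\cap\mathrm{Bel}(\Psi\bullet\beta)\subseteq\mathrm{Bel}(\Psi\bullet(\alpha\wedge\beta))$.
- **(D7)** If $\beta\notin\mathrm{Bel}(\Psi\bullet(\alpha\wedge\beta))$, then $\mathrm{Bel}(\Psi\bullet(\alpha\wedge\beta))\subseteq\mathrm{Bel}(\Psi\bullet\beta)$.
- **(D8)** If $\neg\alpha\models\beta$, then $\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)=_\alpha\mathrm{Bel}(\Psi\bullet\beta)$.
- **(D9)** If $\alpha\models\beta$, then $\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)=_{\neg\beta}\mathrm{Bel}(\Psi\bullet\beta)$.
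- **(D10)** If $\alpha\models\gamma$ and $\gamma\in\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)$, then $\gamma\in\mathrm{Bel}(\Psi\bullet\beta)$.
- **(D11)** If $\neg\alpha\models\gamma$ and $\gamma\in\mathrm{Bel}(\Psi\bullet\beta)$, then $\gamma\in\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)$.
- **(D12)** If $\alpha\models\beta$, $\neg\alpha\models\gamma$ and $\gamma\prec\!\!\prec_\Psi\beta$, then $\beta\preceq_{\Psi\circ\alpha}\gamma$.
- **(D13)** $\mathrm{Bel}(\Psi\circ\alpha)\subseteq\mathrm{Bel}(\Psi)$.

A *weak decrement operator* satisfies (D1)–(D7). A *decrement operator* satisfies all thirteen postulates.

We say that an assignment *represents* $\circ$ if it is strong faithful, $\circ$ is hesitant, and for all $\Psi$ and $\alpha$
$$⟦\Psi\bullet\alpha⟧=⟦\Psi⟧\cup\min(⟦\neg\alpha⟧,\le_\Psi).$$
This is the condition *decrement success* of [13], with $n=0$ for tautologies.

Whenever $\Psi$ and $\alpha$ are given, we abbreviate
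$$A=⟦\alpha⟧,\qquad B=⟦\neg\alpha⟧,\qquad K=⟦\Psi⟧,\qquad {\le}={\le_\Psi},\qquad {\le'}={\le_{\Psi\circ\alpha}}.$$
A strong faithful assignment is *decreasing* if the following hold for all $\Psi$, $\alpha$, $u\in B$ and $v\in A$:

- **(DR8)** $\le$ and $\le'$ agree on $A$.
- **(DR9)** $\le$ and $\le'$ agree on $B$.
- **(DR10)** $u\le v$ implies $u\le'v$.
- **(DR11)** $u<v$ implies $u<'v$.
- **(DR12)** $v\ll u$ implies $u\le'v$.
- **(DR13)** $v\in K$ implies $v\le'u$.

**Proposition 1 (Decrement Operators [13, Thm. 2]).** *In propositional logic over a finite signature, an operator is a decrement operator if and only if some decreasing assignment represents it.*

Our proofs do not use this result.

## 3 Weak Decrement Operators in Boolean Logics

We first single out the preorders that can represent an operator, and the part of them that the operator determines.

**Definition 1 (Admissible Preorder, Visible World).** A total preorder $\le$ is *admissible* if $\min(X,\le)$ is non-empty and closed for every non-empty definable $X$. A world is *visible* if it belongs to $\min(X,\le)$ for some definable $X$, and *hidden* otherwise.

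The *normalisation* $N(\le)$ keeps the order of the visible worlds and puts all hidden worlds into one layer above them. An admissible preorder is *normal* if it equals its normalisation.

Admissibility corresponds to min-completeness together with min-expressibility in [3]. Isolated worlds are always visible, so finite propositional signatures have no hidden worlds.

**Example 1.** Take atoms $a_1,a_2,\dots$. Rank each world by the index of its first true atom, and put the world $x$ with no true atom on top. This preorder is admissible. Every formula true in $x$ also has a model with a true atom, so $x$ is hidden.

The next proposition adapts the known representations of single changes [3,5,10,12]. Its proof uses the familiar comparison of formulas through their disjunction [5,9].

**Proposition 2 (Weak Decrement Operators).** *In a Boolean logic, an operator is a weak decrement operator if and only if some assignment represents it. All representing assignments consist of admissible preorders. In each state they have the same visible worlds and order them in the same way. Exactly one of them consists of normal preorders.*

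**Definition 2 (Visible Successor).** For an admissible preorder, write $v\lessdot u$ if $v$ and $u$ are visible, $v<u$, and no visible world lies strictly between them.

**Proposition 3.** *Let an assignment represent $\circ$. If $\gamma$ or $\beta$ is a tautology, then $\gamma\preceq_\Psi\beta$. Otherwise, for all $v\in\min(⟦\neg\gamma⟧,\le_\Psi)$ and $u\in\min(⟦\neg\beta⟧,\le_\Psi)$,*
$$\gamma\preceq_\Psi\beta\iff v\le_\Psi u,\qquad\qquad\gamma\prec\!\!\prec_\Psi\beta\iff v\lessdot_\Psi u.$$

This also answers the question in [13] about the nature of $\preceq_\Psi$. On non-tautologies it is the epistemic entrenchment [4] associated with $\bullet$, while tautologies are tied with every formula.

## 4 Decrement Operators in Boolean Logics

Alongside (D12) we consider a weaker postulate:

- **(D12g)** (D12) holds whenever $\alpha\in\mathrm{Bel}(\Psi)$ or $\gamma\in\mathrm{Bel}(\Psi)$.

**Definition 3 (Guarded Decrement Operator).** A *guarded decrement operator* is an operator satisfying (D1)–(D11), (D12g) and (D13).

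The guard discards only demands that can never be met.

**Proposition 4.** *Let $\circ$ satisfy (D1)–(D9). Suppose that the premises of (D12) hold for $\Psi,\alpha,\beta,\gamma$, and that $\alpha,\gamma\notin\mathrm{Bel}(\Psi)$. Then the conclusion of (D12) is false.*

On the semantic side we replace (DR12) by one of two conditions, again for $u\in B$ and $v\in A$:

- **(DR12v)** $v\lessdot u$ implies $u\le'v$.
- **(DR12g)** If $K\subseteq A$ or $v\notin K$, then $v\lessdot u$ implies $u\le'v$.

We can now state the main theorem.

**Theorem 1 (Representation Theorem: Decrement Operators in Boolean Logics).** *For a belief change operator $\circ$ on an epistemic space over any Boolean logic, the following are equivalent:*

*(a) $\circ$ is a decrement operator.*

*(b) $\circ$ satisfies (D1)–(D12).*

*(c) $\circ$ is represented by an assignment satisfying (DR8)–(DR11), (DR12v) and (DR13).*

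*The same equivalence holds for guarded decrement operators, with (D12g) and (DR12g) in place of (D12) and (DR12v). In both cases, the assignment in (c) can be taken to be the unique normal one.*

If no world is hidden, then $\lessdot$ equals $\ll$. Hence Theorem 1 contains Proposition 1, and it shows that (D13) is redundant there. The conditions (DR8)–(DR11) and (DR13) are obtained for all worlds, including the hidden ones.

## 5 Specific Decrement Operators

We now construct operators from two moves. The first is modelled on the one-layer move of improvement operators [7]. The second also sends the best counter-models to the lowest layer, as natural contraction does (see [11]).

**Definition 4 (Shift and Jump).** Let $\le$ be admissible and $\alpha\not\equiv\top$. Let $0$ be the lowest layer, and let $b$ be the layer containing $\min(B,\le)$. Extend the chain of layers by a new position $r^-$ directly below each layer $r>0$. Define
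$$f(r)=\begin{cases}0&\text{if }r=0,\\ s&\text{if }s\text{ is the layer directly below }r\text{, unless }s=b=0,\\ r^-&\text{otherwise.}\end{cases}$$
The *shift* gives a world of layer $r$ the position $r$ if it lies in $A$, and the position $f(r)$ if it lies in $B$. It then orders the worlds by position. The *jump* is defined in the same way, except that the worlds in $\min(B,\le)$ receive position $0$.

**Definition 5 (Countdown Operator).** The states are the pairs $(\le,k)$ with $\le$ normal and $k\in\mathbb N_0$. The belief set of $(\le,k)$ is the theory of $\min(\Omega,\le)$. Tautologies leave every state unchanged. For other inputs,
$$(\le,k)\circ\alpha=\begin{cases}(N(\text{shift of}\le),\,k-1)&\text{if }k>0,\\ (N(\text{jump of}\le),\,0)&\text{if }k=0.\end{cases}$$

For $\alpha\not\equiv\top$, the *depth* $d(\le,\alpha)\in\mathbb N_0\cup\{\infty\}$ is the number of layers strictly below $\min(B,\le)$. It is the same for all assignments representing a given operator (Lemma 1). A preorder is *bottom-dense* if no layer lies directly above its lowest layer.

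**Theorem 2 (Existence and Number of Steps).** *In every Boolean logic:*

*(a) Every guarded decrement operator satisfies $n(\Psi,\alpha)\le d(\le_\Psi,\alpha)$ for $\alpha\not\equiv\top$.*

*(b) The countdown operator is a guarded decrement operator, represented by $(\le,k)\mapsto{\le}$. Every consistent belief set occurs in one of its states, and for $\alpha\not\equiv\top$*
$$n((\le,k),\alpha)=\min\{d(\le,\alpha),\,k+1\}.$$

*(c) The states with a bottom-dense preorder are closed under the countdown operator. On these states it is a decrement operator.*

Thus, for every normal preorder, every positive number of steps allowed by (a) occurs.

**Example 2.** Table 1 shows three steps of the countdown operator over the atoms $p,q$, starting with $k=3$. The belief $p$ has depth 2 and is given up after two steps.

| | $\Psi$ | $\Psi\circ p$ | $\Psi\circ^2p$ | $\Psi\circ^3p$ |
|---|---|---|---|---|
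| Layer 3 | $\bar p\bar q$ | | | |
| Layer 2 | $\bar pq$ | $\bar p\bar q$ | | $p\bar q$ |
| Layer 1 | $p\bar q$ | $p\bar q,\ \bar pq$ | $p\bar q,\ \bar p\bar q$ | $\bar p\bar q$ |
| Layer 0 | $pq$ | $pq$ | $pq,\ \bar pq$ | $pq,\ \bar pq$ |

*Table 1. Three guarded decrements by $p$.*

Without the guard, no third step is possible. The conditions (DR12), (DR13) and (DR9) would require $\bar p\bar q\le'pq\le'\bar pq<'\bar p\bar q$.

This conflict determines which belief sets the original postulates allow.

**Theorem 3 (Belief Sets of Decrement Operators).** *Consider propositional logic over a finite or infinite signature with at least two atoms. A consistent belief set $T$ occurs in a state of some decrement operator if and only if $T=Cn(\top)$ or $T$ is not finitely axiomatisable.*

So, with at least two atoms, the operators characterised by Proposition 1 never have a belief to give up. Theorem 1 covers two non-trivial classes: the original operators over infinite signatures, and the guarded operators over all signatures.

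## 6 Limits of Decreasing Assignments

Theorem 1 replaces $\ll$ by $\lessdot$. The next result determines when the original condition can be kept.

**Theorem 4 (Range of the Original Representation).** *For a compact, separated Boolean logic, the following are equivalent:*

*(a) On every epistemic space, the decrement operators are exactly the operators represented by a decreasing assignment.*

*(b) At most one world is not isolated.*

*If (b) fails, then some operator represented by a decreasing assignment violates even (D12g). If in addition $\mathcal L$ is countable, then some decrement operator is represented by no decreasing assignment.*

In particular, the statement of Proposition 1 is false for every infinite propositional signature. For a countably infinite signature, both of its directions are false.

## 7 Discussion and Future Work

The representation of decrement operators needs neither finiteness nor compactness, provided adjacency is measured among visible worlds. The guard on (D12) makes the theory applicable to every consistent belief set, and it discards only unsatisfiable demands.

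Several questions remain. Theorem 4 does not classify non-compact logics. We have not addressed the computability of the countdown operator in infinite logics, nor the question of which prescribed epistemic spaces carry a guarded operator, in the sense of [15]. The Levi and Harper identities proposed for study in [13] could now be examined for guarded operators.

## A Proofs

The letters $X,Y,Z$ denote definable sets. For a given preorder $\le$, we write $c(X)=\min(X,\le)$, $K=c(\Omega)$ and $F(X)=K\cup c(X)$. Since $K\cap X\subseteq c(X)$, we have $F(X)\cap X=c(X)$. Primed symbols refer to $\le'$.

**Lemma 1.** *Let $\le$ be admissible.*

*(i) If $u\in c(X)$ and $v\in c(Y)$, then $u\le v\iff u\in c(X\cup Y)\iff u\in F(X\cup Y)$.*

*(ii) $N(\le)$ has the same minima on definable sets as $\le$. In particular, it is normal.*

*(iii) Let $A$ be definable and $B=\Omega\setminus A$. Let $\le'$ be a total preorder with $c'(X)=c(X)$ whenever $X\subseteq A$ or $X\subseteq B$. Then $\le'$ is admissible and has the same visible worlds as $\le$.*

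*(iv) Depth and bottom-density depend only on the minima of definable sets.*

*Proof.* (i) If $u\le v$, then $u$ is a lower bound of both $X$ and $Y$. The converse holds because $v\in Y$. The second equivalence holds because $u\in X\cup Y$.

(ii) A non-empty $X$ contains the non-empty set $c(X)$ of visible worlds. After normalisation, these worlds are still tied and still strictly below the rest of $X$.

(iii) For non-empty $X$, the set $c'(X)$ is a non-empty one among $c(X\cap A)$, $c(X\cap B)$ and their union. So it is closed. In either preorder, a world is visible exactly if it is minimal in a definable subset of $A$ or of $B$.

(iv) By (i), $c$ determines the set $V$ of visible worlds and its order. It therefore suffices to express both notions in terms of $V$.

Let $x$ be hidden and $x\in X$. Since $c(X)$ is closed and omits $x$, there is a $Y$ with $x\in Y\subseteq X\setminus c(X)$. Then $c(Y)$ lies strictly between $c(X)$ and $x$. Repeating this, we find infinitely many layers below $x$ that meet $V$. Hence the depth equals the number of layers below $c(B)$ that meet $V$.

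Next, each $u\notin K$ lies in some $X$ disjoint from the closed set $K$. The worlds of $c(X)$ belong to $V\setminus K$ and are $\le u$. It follows that $\min(\Omega\setminus K,\le)=\min(V\setminus K,\le)$. Bottom-density says that this set is empty. ∎

### Proof of Proposition 2

Suppose an assignment represents $\circ$. For $X=⟦\neg\alpha⟧$ we have $⟦\Psi\bullet\alpha⟧=F(X)$, so $c(X)=⟦\Psi\bullet\alpha⟧\cap X$. This set is closed, and by hesitance it is non-empty if $X$ is. Hence $\le_\Psi$ is admissible and $c$ is determined by $\circ$. Lemma 1(i) gives the uniqueness claims. We check the postulates.

- (D1), (D3) and (D4) are immediate, and (D2) follows from the definition of $\bullet$.
- (D5) follows from strong faithfulness.
- (D6) follows from $c(X\cup Y)\subseteq c(X)\cup c(Y)$.
- For (D7), if $F(X\cup Y)$ meets $Y$, then so does $c(X\cup Y)$. Hence $c(Y)\subseteq c(X\cup Y)$.

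Conversely, let $\circ$ satisfy (D1)–(D7), and fix $\Psi$. In this part we *define* $K=⟦\Psi⟧$, $F(⟦\neg\alpha⟧)=⟦\Psi\bullet\alpha⟧$ and $c(X)=F(X)\cap X$. These are well defined by (D5). By (D1) and (D4), $F(X)=K\cup c(X)$. By (D3), $c(X)\ne\emptyset$ for $X\neq\emptyset$. Consistency gives $c(\Omega)=K$. We claim:
$$\text{if }Y\subseteq X\text{ and }c(X)\cap Y\ne\emptyset,\text{ then }c(Y)=c(X)\cap Y.\tag{1}$$
The inclusion $\subseteq$ follows from (D7). Since finite unions of closed sets are closed, (D6) gives $F(X)\subseteq F(Y)\cup F(X\setminus Y)$. Moreover $F(X\setminus Y)\cap Y\subseteq K\subseteq F(Y)$. This proves the other inclusion.

For non-empty $X,Y$, let $X\sqsubseteq Y$ mean that $c(X\cup Y)$ meets $X$. This relation is total. For transitivity, let $X\sqsubseteq Y\sqsubseteq Z$ and $W=X\cup Y\cup Z$. By (1), if $c(W)$ meets $Z$ then it meets $Y$, and if it meets $Y$ then it meets $X$. So it meets $X$ in every case, and (1) yields $X\sqsubseteq Z$. Furthermore:
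$$\text{if }c(Y)\cap X\ne\emptyset,\text{ then }X\sqsubseteq Y.\tag{2}$$
Indeed, $c(X\cup Y)$ meets $X$ or $Y$. In the second case it contains $c(Y)$ by (1), and so it meets $X$ as well.

Let $V$ be the union of all $c(X)$. For $u\in c(X)$ and $v\in c(Y)$, put $u\le v$ iff $X\sqsubseteq Y$. By (2), this does not depend on the choice of $X$ and $Y$. Place $\Omega\setminus V$ in one layer above $V$.

By (2), $c(X)\subseteq\min(X,\le)$. Conversely, let $v\in\min(X,\le)$. Then $v\in c(Y)$ for some $Y\sqsubseteq X$. One application of (1) gives $v\in c(X\cup Y)$, and a second gives $v\in c(X)$.

Thus $\min(X,\le)=c(X)$ for all $X$. The preorder is normal, its lowest layer is $K$, and decrement success holds. Finally, $c$ is determined by the belief sets $\mathrm{Bel}(\Psi\circ^m\alpha)$, so (D5) makes the assignment strong faithful. ∎

### Proof of Proposition 3

Put $X=⟦\neg\gamma⟧$ and $Y=⟦\neg\beta⟧$. Then $\gamma\preceq_\Psi\beta$ means $F(X)\subseteq F(X\cup Y)$. This holds if $X$ or $Y$ is empty. Otherwise it is equivalent to $c(X)\subseteq F(X\cup Y)$, and hence to $v\le u$ by Lemma 1(i).

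Tautologies therefore occur in no strict comparison. The minimal counter-models of the remaining formulas are exactly the visible worlds. So a formula lies strictly between $\gamma$ and $\beta$ if and only if a visible world lies strictly between $v$ and $u$. ∎

**Lemma 2.** *Let an assignment represent $\circ$. Then (D8)–(D11) and (D13) are respectively equivalent to the following statements, for all $\Psi$ and $\alpha$:*

- **(T8)** $K'\cap A=K\cap A$, *and* $c'(X)=c(X)$ *for all* $X\subseteq A$.
- **(T9)** $c'(X)=c(X)$ *for all* $X\subseteq B$.
- **(T10)** $F(X)\cap B\subseteq F'(X)$ *for all* $X$.
- **(T11)** $F'(X)\cap A\subseteq F(X)$ *for all* $X$.
- **(T13)** $K\subseteq K'$.

*Proof.* Write $X=⟦\neg\beta⟧$. Postulate (D8) says that $F'(X)\cap A=F(X)\cap A$ for $X\subseteq A$. Taking $X=\emptyset$ gives the first part of (T8), and intersecting with $X$ gives the second. The converse follows by taking unions.

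Postulate (D9) says that $F'(X)\cap X=F(X)\cap X$ for $X\subseteq B$, which is (T9).

Postulate (D10) says that every definable superset of $A\cup F'(X)$ contains $F(X)$. Since $A\cup F'(X)$ is closed, this means $F(X)\subseteq A\cup F'(X)$, which is (T10). The argument for (D11) is symmetric, and (T13) restates (D13). ∎

### Proof of Theorem 1

The implication from (a) to (b) is trivial. We treat the guarded and unguarded versions together, using one observation. If $v\in c(⟦\neg\gamma⟧)$, then $\gamma\in\mathrm{Bel}(\Psi)$ iff $v\notin K$. Also, $\alpha\in\mathrm{Bel}(\Psi)$ iff $K\subseteq A$. So the guards of (D12g) and (DR12g) correspond.

*From (b) to (c).* Take the normal assignment of Proposition 2, and fix $\Psi$ and $\alpha$. By (T8), (T9) and Lemma 1(iii), $\le$ and $\le'$ have the same visible worlds. Both are normal, so they agree on every pair that contains a hidden world. It therefore suffices to check (DR8)–(DR11) for visible worlds.

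For each visible $w$, choose $X_w$ contained in $A$ or in $B$ with $w\in c(X_w)=c'(X_w)$. Let $u,v$ be visible and $Z=X_u\cup X_v$. By Lemma 1(i),
$$u\le v\iff u\in F(Z),\qquad u\le'v\iff u\in F'(Z),\tag{3}$$
and likewise with $u$ and $v$ exchanged.

- **(DR8), (DR9).** If $u,v$ both lie in $A$ or both lie in $B$, then (T8) or (T9) gives $F(Z)\cap Z=F'(Z)\cap Z$. Apply (3).
- **(DR10).** If $u\in B$ and $u\le v$, then $u\in F(Z)\cap B\subseteq F'(Z)$. Hence $u\le'v$.
- **(DR11).** If $v\in A$ and $v\le'u$, then $v\in F'(Z)\cap A\subseteq F(Z)$. Hence $v\le u$. This is the contrapositive of (DR11).
- **(DR12v), (DR12g).** Let $u\in B$, $v\in A$ and $v\lessdot u$, and assume the guard in the guarded case. Choose $\beta,\gamma$ with $⟦\neg\beta⟧=X_u$ and $⟦\neg\gamma⟧=X_v$. Then $\alpha\models\beta$ and $\neg\alpha\models\gamma$, and Proposition 3 gives $\gamma\prec\!\!\prec_\Psi\beta$. Hence $\beta\preceq_{\Psi\circ\alpha}\gamma$. Since $u\in c'(X_u)$ and $v\in c'(X_v)$, Proposition 3 gives $u\le'v$.
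- **(DR13).** By (T8), every $v\in K\cap A$ lies in $K'$.

*From (c) to (a).* Proposition 2 gives (D1)–(D7). By (DR8) and (DR9), $c'(X)=c(X)$ whenever $X\subseteq A$ or $X\subseteq B$. For arbitrary $X$ we have
$$c(X)\cap B\subseteq c'(X),\qquad c'(X)\cap A\subseteq c(X).\tag{4}$$
The first inclusion follows from (DR9) and (DR10). For the second, let $v\in X\cap A$ and suppose $w<v$ for some $w\in X$. Then $w<'v$ by (DR8) or (DR11), so $v\notin c'(X)$.

Taking $X=\Omega$ in (4) gives $K\cap B\subseteq K'$ and $K'\cap A\subseteq K$. Conditions (DR8) and (DR13) give $K\cap A\subseteq K'$. Together these facts yield (T8)–(T11) and (T13). By Lemma 2, (D8)–(D11) and (D13) hold.

Finally, assume the premises of (D12), and the guard in the guarded case. By Proposition 3, neither $\beta$ nor $\gamma$ is a tautology. Choose $u\in c(⟦\neg\beta⟧)$ and $v\in c(⟦\neg\gamma⟧)$. Then $u\in B$, $v\in A$ and $v\lessdot u$, so $u\le'v$. Since $⟦\neg\beta⟧\subseteq B$ and $⟦\neg\gamma⟧\subseteq A$, both worlds are still minimal in these sets under $\le'$. Proposition 3 gives $\beta\preceq_{\Psi\circ\alpha}\gamma$. ∎

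### Proof of Proposition 4

Take a representing assignment. Put $X=⟦\neg\gamma⟧\subseteq A$ and $Y=⟦\neg\beta⟧\subseteq B$. Both are non-empty by Proposition 3. By assumption, $K$ meets $X$ and $B$. By (T8), $K'$ meets $X$.

Suppose $\beta\preceq_{\Psi\circ\alpha}\gamma$. By Proposition 3, $K'$ then meets $Y$. By (T9),
$$K'\cap Y\subseteq c'(B)=c(B)\subseteq K.$$
So $K$ meets $Y$, and $\beta\preceq_\Psi\gamma$. This contradicts $\gamma\prec_\Psi\beta$. ∎

**Lemma 3.** *Let $\le$ be admissible, $\alpha\not\equiv\top$, $M=c(B)$ and $d=d(\le,\alpha)$. Let $\le'$ be the shift or the jump.*

*(i) (DR8)–(DR11) and (DR13) hold, and (DR12) holds whenever $K\subseteq A$ or $v\notin K$. The preorder $\le'$ is admissible, has the same visible worlds as $\le$, and satisfies $c'(B)=M$.*

*(ii) For the jump, and for the shift with $d=1$, we have $K'=K\cup M$. For the shift with $d>1$, we have $K'=K$ and $d(\le',\alpha)=d-1$, where $\infty-1=\infty$.*

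*(iii) If $\le$ is bottom-dense, then so is $\le'$.*

*Proof.* The definition of $f$ gives
$$s\le f(r)<r\ \text{ for all layers }s<r,\qquad f(r)>0\ \text{ for all }r>b.\tag{5}$$

(i) Let $b\le s<r$. If $s>0$, then $f(s)<s\le f(r)$. If $s=0$, then $b=0$ and $f(s)=0<f(r)$. So $f$ is strictly increasing on the layers meeting $B$. By (5), it remains so when $f(b)$ is replaced by $0$. This gives (DR9).

Worlds of $A$ keep their positions, and worlds of $B$ never rise. This gives (DR8), (DR10) and (DR11). Worlds of $K$ stay at the least position, which gives (DR13).

Let $v\in A$ lie in layer $s$, let $u\in B$ lie in layer $r$, and let $v\ll u$. If $K\subseteq A$ or $v\notin K$, then $s=b=0$ fails. So $f(r)=s$ and $u\le'v$. The remaining claims follow from (DR8), (DR9) and Lemma 1(iii).

(ii) By (5), only worlds of $K\cup M$ can receive position $0$. In the jump, all of them do. For $d\ge1$, we have $f(b)=0$ exactly if $d=1$. The layers below $b$ consist of worlds of $A$. After the shift, these are the layers strictly below $M$, except for the direct predecessor of $b$ if there is one. Such a predecessor exists if $1\le d<\infty$.

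(iii) Suppose a world has position $s$ or $s^-$, with $s>0$. By bottom-density, infinitely many layers lie between $0$ and $s$. Choose one of them, $t$, with $t\ne b$. If $t$ meets $B$, then $t>b$. So by (5), every world of $t$ receives a position that is above $0$ and at most $t$. Since $t<s^-$, no layer of $\le'$ lies directly above the lowest one. ∎

### Proof of Theorem 2

(a) Use the normal assignment of Theorem 1. We may assume that $d=d(\le,\alpha)$ is finite, and we argue by induction on $d$. If $d=0$, then $n(\Psi,\alpha)=0$.

Let $d\ge1$, so that $K\subseteq A$. Choose $u\in c(B)$ and $v\ll u$. Then $v\in A$, and $v$ is visible by normality. So $v\lessdot u$, and (DR12g) gives $u\le'v$. By (DR9), $u\in c'(B)$.

Every $w<'u$ therefore lies in $A$ and satisfies $w<'v$. By (DR8), such worlds satisfy $w<v$ and occupy at most $d-1$ layers of $\le'$. Thus $n(\Psi,\alpha)=1+n(\Psi\circ\alpha,\alpha)\le d$.

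(b) By Lemmas 3(i) and 1(ii), the operator is well defined. It depends on $\alpha$ only through $⟦\alpha⟧$, so the assignment is strong faithful.

Let $d\ge1$. Normalisation preserves minima and depth by Lemma 1. By Lemma 3, $M$ stays fixed under repeated input $\alpha$. The lowest layer stays $K$ until the $d$-th shift or the first jump, whichever comes first, and then it becomes $K\cup M$. This proves decrement success and the formula for $n$. For $d=0$, both are immediate.

A step preserves the visible worlds, and both preorders are normal. So pairs containing a hidden world are compared as before the step. Pairs of visible worlds are compared as in the shift or jump. Lemma 3(i) now gives (DR8)–(DR11) and (DR13). It also gives (DR12g), because $v\lessdot u$ implies $v\ll u$ in a normal preorder. By Theorem 1, the operator is a guarded decrement operator.

For a non-empty closed set $K$, put $K$ in the lowest layer and all other worlds in one layer above it. The minimum of $X$ is then $X\cap K$ or $X$, so this preorder is admissible. Its normalisation gives a state with model set $K$.

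(c) Closure follows from Lemmas 3(iii) and 1(iv). In a normal bottom-dense preorder, $v\lessdot u$ implies $v\notin K$. So (DR12g) yields (DR12v), and Theorem 1 applies. ∎

**Lemma 4.** *Let $\circ$ be represented by an assignment satisfying (DR9), (DR13), and one of (DR12) and (DR12v). Then no state has a definable model set $K\ne\Omega$ with a non-empty definable proper subset.*

*Proof.* Suppose $A=⟦\alpha⟧$ is such a subset. Choose $v\in A$, $w\in K\setminus A$ and $u\in c(\Omega\setminus K)$. Then $u,w\in B$, and both $v\ll u$ and $v\lessdot u$ hold. Hence $u\le'v$. Condition (DR13) gives $v\le'w$, and (DR9) gives $w<'u$. This is a contradiction. ∎

### Proof of Theorem 3

Let $\Sigma$ be the signature and $K=⟦T⟧$. Then $T$ is finitely axiomatisable exactly if $K$ is definable.

Suppose $K\neq\Omega$ is definable and $K=⟦\Psi⟧$ for a state of a decrement operator. By Theorem 1 and Lemma 4, $K$ is a singleton, so $\Sigma$ is finite. Choose $y\notin K$ and $\alpha$ with $⟦\neg\alpha⟧=\{y\}$. Then $⟦\Psi\bullet\alpha⟧=K\cup\{y\}$ has two elements, while $|\Omega|\ge4$. This contradicts Lemma 4.

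For the converse, it suffices to find an admissible bottom-dense preorder with lowest layer $K$, by Lemma 1 and Theorem 2(c). If $K=\Omega$, take a single layer.

Now let $K$ be non-definable. If every world of $K$ lay in a definable subset of $K$, compactness would make $K$ definable. So there is an $x\in K$ such that, for each finite $J\subseteq\Sigma$, some world outside $K$ agrees with $x$ on $J$.

Put $J_0=\emptyset$. Given $J_{n-1}$, choose $w\notin K$ agreeing with $x$ on $J_{n-1}$, and choose a formula of $T$ that is false in $w$. Add its atoms to $J_{n-1}$ to obtain $J_n$. Let $w_n$ agree with $w$ on $J_n$ and with $x$ elsewhere.

Then $w_n\notin K$, and $w_n$ differs from $x$ only within $J_n\setminus J_{n-1}$. So the $w_n$ are distinct, and every formula true in $x$ is true in all but finitely many of them. Take the layers
$$K<\dots<\{w_3\}<\{w_2\}<\{w_1\}<\text{all remaining worlds}.$$
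If $X$ meets $K$, its minimum is $X\cap K$. Any other non-empty $X$ contains only finitely many $w_n$, so its minimum is a singleton or $X$ itself. The preorder is therefore admissible, and it is bottom-dense. ∎

### Proof of Theorem 4

*From (b) to (a).* Consider a representing assignment that satisfies (DR8)–(DR11), (DR13), and one of (DR12) and (DR12v). We show that it has no hidden worlds. The two conditions then coincide for it, and Theorem 1 gives (a).

Isolated worlds are visible. Let $z$ be the only non-isolated world, and suppose $z\notin K=⟦\Psi⟧$. Then $K$ is covered by definable singletons, so it is finite by compactness. The set $\Omega$ is infinite, since otherwise separation would make $z$ isolated.

Choose an isolated $y\notin K$ and $\alpha$ with $⟦\neg\alpha⟧=\{y\}$. The state $\Psi\bullet\alpha$ has model set $K\cup\{y\}$, which contradicts Lemma 4. Hence $z\in K$, and $z$ is visible.

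*Failure of (a) when (b) fails.* Let $z\ne z'$ be non-isolated. From any definable set containing a non-isolated world, we can split off a non-empty definable part that omits this world. So there is a partition of $\Omega$ into non-empty definable sets $P\ni z$, $Q\ni z'$, $D_0$ and $D_1$.

Repeated splitting gives pairwise disjoint non-empty definable sets $P_1,P_2,\ldots\subseteq P\setminus\{z\}$ and $Q_1,Q_2,\ldots\subseteq Q\setminus\{z'\}$. The sets
$$K=P\setminus\bigcup_nP_n,\qquad H=Q\setminus\bigcup_nQ_n$$
are closed and non-empty.

If $\mathcal L$ is countable, we arrange that $H=\{z'\}$. To do so, enumerate the definable sets containing $z'$ as $U_1,U_2,\dots$, and include in $Q_n$ all worlds of $Q\setminus U_n$ not yet removed.

Consider the preorder with layers
$$K<\dots<P_2<P_1<Q_1<Q_2<\dots<H<D_0<D_1.$$
All its layers are closed. A definable set that misses $K$ meets only finitely many $P_n$, by compactness. So every non-empty definable set meets a lowest layer. The preorder is thus admissible, and it is bottom-dense.

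There is an $x\in H$ such that every definable set containing $x$ meets some $Q_n$. Otherwise the $Q_n$, together with the definable sets missing all of them, would cover $Q$ without a finite subcover. The world $x$ is hidden, and moving it to any position above all $Q_n$ changes no minimum of a definable set. We obtain three admissible bottom-dense preorders:

- In $\le_1$, the world $x$ forms its own layer between $D_0$ and $D_1$.
- In $\le_2$, it belongs to the layer of $D_0$.
- In $\le_3$, it forms its own layer on top.

*A decreasing assignment without (D12g).* Apply Definition 5 without normalisation, to all pairs $(\le,k)$ with $\le$ admissible and bottom-dense. By Lemma 3, this defines an operator. As in the proof of Theorem 2(b), it is represented by $(\le,k)\mapsto{\le}$. This assignment is decreasing by Lemma 3(i), because bottom-density excludes $v\ll u$ with $v\in K$.

Add a new state $\Phi$ with model set $K$ and preorder $\le_1$. Put
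$$\Phi\circ\alpha=\begin{cases}(\le_2,0)&\text{if }⟦\alpha⟧=D_0,\\ (\le_1,0)\circ\alpha&\text{otherwise.}\end{cases}$$
The exceptional input is not believed in $\Phi$, so the extended assignment still represents the operator.

In the exceptional step, the only change is that $x\in B$ joins the layer $A=D_0$ directly below it. So (DR8)–(DR11) and (DR13) hold. Condition (DR12) holds because $x$ is the only direct successor of the worlds in $A$.

Now take $\gamma,\beta$ with $⟦\neg\gamma⟧=D_0$ and $⟦\neg\beta⟧=D_1$. For the exceptional $\alpha$ we have $\alpha\models\beta$ and $\neg\alpha\models\gamma$. Also $\gamma\in\mathrm{Bel}(\Phi)$. Since $x$ is hidden, Proposition 3 gives $\gamma\prec\!\!\prec_\Phi\beta$. But $D_0$ is strictly below $D_1$ in $\le_2$, so $\beta\preceq_{\Phi\circ\alpha}\gamma$ fails. Thus (D12g) is violated, and (a) is false.

*A decrement operator without a decreasing assignment.* Let $\mathcal L$ be countable. Then $H=\{x\}$ and $x$ is the only hidden world, so $\le_3$ is normal. Extend the operator of Theorem 2(c) by a new state $\Phi$ with model set $K$ and preorder $\le_3$. Put
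$$\Phi\circ\alpha=\begin{cases}\Phi&\text{if }⟦\alpha⟧=Q\text{ or }⟦\alpha⟧=D_0\cup D_1,\\ (\le_3,0)\circ\alpha&\text{otherwise.}\end{cases}$$
Neither exceptional input is believed in $\Phi$, so the extended assignment represents the operator.

The exceptional steps leave the preorder unchanged, so they satisfy (DR8)–(DR11) and (DR13). They satisfy (DR12v) because, for both inputs, $v\in A$ and $v\lessdot u$ imply $u\in A$. By Theorem 1, $\circ$ is a decrement operator.

Suppose a decreasing assignment represents it. By Proposition 2, its preorder $\le_\Phi$ agrees with $\le_3$ on $\Omega\setminus\{x\}$, and $x$ is hidden. The definable set $Q\setminus(Q_1\cup\dots\cup Q_{n-1})$ contains $x$ and has minimum $Q_n$. So $x$ lies strictly above every $Q_n$. Two cases remain.

1. The world $x$ is below or tied with $D_0$. Then $x\ll_\Phi u$ for some $u\in D_0\cup D_1$. Condition (DR12) for $⟦\alpha⟧=Q$ gives $u\le_\Phi x$, a contradiction.
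2. The world $x$ is strictly above $D_0$. Then $v\ll_\Phi x$ for some $v\in D_0\cup D_1$. Condition (DR12) for $⟦\alpha⟧=D_0\cup D_1$ gives $x\le_\Phi v$, a contradiction.

Hence no decreasing assignment represents $\circ$. ∎
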